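# A PROPHET INEQUALITY FOR THE THRESHOLD PROBABILITY IN THE STOCHASTIC SEQUENTIAL ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

Under the threshold criterion, $n$ workers are assigned to $n$ sequentially arriving tasks so as to minimize the probability that the total reward fails to exceed a target. This paper asks how much of that risk is due to not knowing the future. Task values are i.i.d. and non-negative, with a known distribution on at most $K$ points, $2\le K\le\infty$. Suppose that a prophet, who sees all tasks in advance, has risk at most $e^{-L}$, and let $T=\min\{K,1+\log^+(n/L)\}$. When $L$ exceeds a sufficiently large constant multiple of $T$, the worst-case risk of the optimal policy is shown to be $\exp(-\Theta(L/\sqrt T))$. The upper bound is attained by an explicit policy. The condition on $L$ cannot be dropped: for large $n$, there are instances in which the prophet's risk is at most $n^{-c}$ and every policy has risk at least $1-n^{-c}$.

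## 1. INTRODUCTION

In the stochastic sequential assignment problem (SSAP) of Derman, Lieberman, and Ross [6], tasks with i.i.d. non-negative values $X_1,\dots,X_n$ arrive one at a time. Their distribution is known. Each task must be given at once to one of $n$ workers with values $p_1\ge\dots\ge p_n>0$, and each worker is used once. A policy $\phi$ that gives task $t$ to worker $\phi(t)$ earns $R^\phi=\sum_t p_{\phi(t)}X_t$. The policy that maximizes the expected reward is found in [6], and its behavior for large $n$ is studied by Albright and Derman [1].

Baharian and Jacobson [3] introduce the target-dependent problem (TSSAP), whose optimal value for a target $\tau$ is the threshold probability

$$V^*(\tau)=\inf_\phi P\{R^\phi\le\tau\}.$$

They derive optimality equations and analyze an approximation algorithm. In [4], they give stationary optimal policies for the long-run reward per task.

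A target can be missed because the tasks are poor, or because they must be assigned before the later ones are seen. A prophet faces only the first difficulty. The prophet matches tasks and workers in sorted order, earns the largest possible reward $W$, and has risk

$$V^{\rm pr}(\tau)=P\{W\le\tau\}\le V^*(\tau).$$

The question studied here is whether a target that is safe for the prophet is also safe for the decision-maker, with no reduction of the target.

Let $\mathcal V(n,K,L)$ be the supremum of $V^*(\tau)$ over all worker values, all task distributions with at most $K$ values, and all targets such that $V^{\rm pr}(\tau)\le e^{-L}$. Here $K\ge2$, and $K=\infty$ allows every distribution. Set

$$T=\min\{K,\;1+\log^+(n/L)\}.\tag{1.1}$$

Theorems 5.3 and 6.2 give absolute constants $c,C>0$ such that

$$\exp\big(-CL/\sqrt T\big)\le\mathcal V(n,K,L)\le\exp\big(-cL/\sqrt T\big)\qquad\text{whenever }L\ge CT.\tag{1.2}$$

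Thus, for $C\log n\le L\le\sqrt n$ and unrestricted distributions, sequential assignment divides the logarithm of the risk by a factor of order $\sqrt{\log n}$ in the worst case. Theorem 6.3 shows that the condition on $L$ has the right order. If $T_0=\min\{K,\log n\}$ is large and $L\le cT_0$, then $\mathcal V(n,K,L)\ge1-e^{-cT_0}$.

Earlier comparisons with a prophet concern other quantities. Classical prophet inequalities, beginning with Krengel and Sucheston [13], compare expected rewards. Esfandiari et al. [8] consider the probability of selecting the best item, and Ezra et al. [9] consider the expected ratio of the two rewards. For worker values in $\{0,1\}$ (the multi-secretary problem), sharp bounds on the expected regret are given by Arlotto and Gurvich [2], Besbes, Kanoria, and Kumar [5], and Zhang [16]. Such bounds do not control exponentially small probabilities at a fixed target. No inequality of the form (1.2) appears to be known.

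Several ingredients are borrowed. The assignment rule in Lemma 3.1 is the parking rule of Konheim and Weiss [12], and a similar greedy rule is used by Tsopelakos and Jacobson [14] for thresholds on individual tasks. Correcting a policy whenever the remaining horizon halves is familiar from re-solving heuristics; see Jasin and Kumar [11]. A rare intermediate task value is a known source of regret [2,5], and Theorem 6.3 uses one at each of many scales. The main new steps are Lemma 3.2, which charges the losses of a policy to samples on which the prophet must succeed, and the accounting across scales that gives $\sqrt T$ in both directions.

Section 2 gives two examples. Section 3 describes the model and a sufficient condition for exceeding the target. Section 4 collects estimates for task counts. Section 5 constructs the policy and proves the upper bound. Section 6 constructs the worst-case instances, and Section 7 concludes.

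## 2. ILLUSTRATIVE EXAMPLES

If tasks take only two values, give each high task to the best free worker and each low task to the worst. This reproduces the prophet's reward, so $V^*=V^{\rm pr}$.

The second example is informal and is not used in the proofs. Extend the airport screening model of [3] to $J$ tiers of devices, whose cumulative capacities $m_j$ grow geometrically. At tier $j$, measure numbers of passengers in units of $\sqrt{m_j}$. Suppose that filling one unit of the tier with passengers slightly below its usual threat level costs one unit of security. Filling it with passengers more than $\sqrt L$ units further down the ranking is ruinous. A target that the prophet misses with probability $e^{-L}$ then leaves a slack of order $\sqrt{JL}$.

The decision-maker must guard against a late shortage of suitable passengers and does not know which tier it will affect. Running $d$ units ahead of schedule in every tier costs $Jd$, so only $d\approx\sqrt{L/J}$ is affordable. A shortage of this size in one tier, during the last fraction $J^{-1/2}$ of the arrivals, is ruinous. Its probability is about $\exp(-d^2\sqrt J)=\exp(-L/\sqrt J)$. Since $J$ can be of order $T$, this suggests (1.2).

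## 3. MODEL DESCRIPTION

Policies may be randomized and history-dependent, as in [3]. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. No attempt is made to optimize them.

Let $\sigma$ be the image of Lebesgue measure on $[0,\infty)$ under $y\mapsto P\{X_1>y\}$, restricted to $(0,1]$. If $U$ is uniform on $(0,1)$, then $\sigma([U,1])$ is distributed as $X_1$. Hence, one may write

$$X_t=\sigma([U_t,1])$$

with $U_t$ i.i.d. uniform, so that *small $U_t$ means a good task*. A policy may use $U_t$, since it can sample $U_t$ from its conditional law given $X_t$. If tasks take at most $K$ values, then the restriction of $\sigma$ to $(0,1)$ is carried by fewer than $K$ points.

Let $N(a)=\#\{t:U_t\le a\}$ and $S(k)=p_1+\dots+p_k$. Then

$$R^\phi=\int\sum_{t:\,U_t\le a}p_{\phi(t)}\,d\sigma(a),\qquad W=\int S(N(a))\,d\sigma(a).\tag{3.1}$$

Primes, as in $U'_t$, $N'$, and $W'$, refer to an independent copy of the sample. An event is *increasing* if it is preserved when coordinates $U'_t$ are increased. Two published inequalities are used.

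- **Harris's inequality** [7,10]. Increasing events of independent real random variables satisfy $P(\mathcal E\cap\mathcal F)\ge P(\mathcal E)P(\mathcal F)$.
- **Bernstein's inequality for martingales** [15, Lemma 2.1]. Let $M$ be a martingale in discrete or continuous time with $M_0=0$, jumps bounded in absolute value by $b$, and predictable quadratic variation at most $v$. Then

$$P\{\sup|M|\ge y\}\le2\exp\Big(-\frac{y^2}{2v+2by}\Big).\tag{3.2}$$

The policies below attach a *request* $\kappa_t\in\{1,\dots,n\}$ to task $t$ when it arrives. The task goes to the free worker with the smallest index that is at least $\kappa_t$. If there is none, it goes to any free worker.

**Lemma 3.1** (see [12])**:** *If*

$$\#\{t:\kappa_t\le k\}\ge k\qquad\text{for }k=1,\dots,n,\tag{3.3}$$

*then $\phi(t)\ge\kappa_t$ for all $t$.*

**Proof:** Suppose that $t$ is the first task for which this fails, and let $k<\kappa_t$ be the largest free index at that time. The tasks occupying workers $k+1,\dots,n$ all made requests larger than $k$. Together with task $t$, this gives $n-k+1$ such requests, contradicting (3.3). ■

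Fix *baseline levels* $v_1,\dots,v_n\in(0,1)$, not necessarily monotone. Let $h(a)$ be the largest $k\ge0$ such that $v_i\le a$ for all $i\le k$. Define the increasing event

$$\mathcal E_0=\{N'(a)<k\text{ for all }k\text{ and all }a<v_k\}.$$

On $\mathcal E_0$, one has $N'\le h$.

Now fix a realization of the tasks and their requests. Task $t$ *crosses* level $a$ if $U_t>a$ and $\kappa_t\le h(a)$. In that case,

$$v_{\kappa_t}\le a<U_t.\tag{3.4}$$

For a set $I$ of tasks, let $\nu_I(a)$ be the number of its members that cross $a$. An increasing event $\mathcal E$ for the primed sample *covers $I$ with weight* $\theta>0$ if, on $\mathcal E$,

$$\kappa_t-N'(a)\ge\nu_I(a)/\theta\qquad\text{whenever }t\in I\text{ crosses }a.\tag{3.5}$$

Lemma 3.2 converts a bound on the prophet's risk into a guarantee for the fixed realization.

**Lemma 3.2:** *Assume (3.3) and $P(\mathcal E_0)>V^{\rm pr}(\tau)$. Suppose that every task that crosses a set of levels of positive $\sigma$-measure belongs to one of finitely many sets $I_i$. Suppose also that $I_i$ is covered by $\mathcal E_i$ with weight $\theta_i$, where*

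$$P(\mathcal E_0)P(\mathcal E_i)>V^{\rm pr}(\tau)\quad\text{for all }i,\qquad\sum_i\theta_i<1.$$

*Then $R^\phi>\tau$.*

**Proof:** Let $W_0=\int S(h(a))\,d\sigma(a)$, which is finite because $h=0$ below $v_1$. Some sample in $\mathcal E_0$ has $W'>\tau$, and hence $W_0>\tau$. By Lemma 3.1 and the ordering of the workers,

$$\sum_{t:\,U_t\le a}p_{\phi(t)}\ \ge\ S(h(a))-\sum_{t:\,U_t>a,\ \phi(t)\le h(a)}p_{\phi(t)}\ \ge\ S(h(a))-\sum_{t\text{ crosses }a}p_{\kappa_t}.$$

Therefore, $R^\phi\ge W_0-\sum_t\pi_t$, where $\pi_t=p_{\kappa_t}\,\sigma\{a:t\text{ crosses }a\}$.

By Harris's inequality, $P(\mathcal E_0\cap\mathcal E_i)>V^{\rm pr}(\tau)$. Choose a sample in $\mathcal E_0\cap\mathcal E_i$ with $W'>\tau$. If $t\in I_i$ crosses $a$, then $N'(a)<\kappa_t\le h(a)$, and so

$$S(h(a))-S(N'(a))\ge(\kappa_t-N'(a))\,p_{\kappa_t}\ge\nu_{I_i}(a)\,p_{\kappa_t}/\theta_i.$$

Average this over the $\nu_{I_i}(a)$ such tasks. At levels with no such task, the left side is still non-negative. Integration gives

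$$\sum_{t\in I_i}\pi_t\le\theta_i(W_0-W')\le\theta_i(W_0-\tau).$$

Summing over $i$ yields $\sum_t\pi_t<W_0-\tau$. ■

Section 4 provides the probability estimates needed to apply this lemma.

## 4. ESTIMATES FOR THE TASK COUNTS

Write $\hat a=\min\{a,1-a\}$. A *scale* is a number $q=2^{-j}$ with $j\ge1$, and its neighborhood is

$$E_q=\{a\in(0,1):q/4<\hat a\le2q\}.$$

Distinct scales whose indices $j$ agree modulo 3 have disjoint neighborhoods.

For $n'$ independent uniform variables, let $G(a)$ be the number that are at most $a$, minus $n'a$. Their counting process has intensity at most $n'/(1-a)$. The process $M(a)=G(a)/(1-a)$ is the integral of $(1-a)^{-1}$ against the compensated counting process. On $[0,1/2]$, it is therefore a martingale with jumps at most 2 and $d\langle M\rangle\le8n'\,da$. Since $|G|\le|M|$, (3.2) and the symmetry $a\mapsto1-a$ give

$$P\Big\{\sup_{\hat a\le s}|G(a)|\ge y\Big\}\le4\exp\Big(-\frac{y^2}{16n's+4y}\Big).\tag{4.1}$$

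Lemma 4.1 controls many scales at once.

**Lemma 4.1:** *Let $D\ge1$, $\ell\ge300D$, $1/(2\sqrt D)\le w\le1$, and $n'\le2wn$. Let $\mathcal A$ be a set of at most $D$ scales, each satisfying $nq\ge\ell$. Put*

$$Z_q=(nq)^{-1/2}\sup_{\hat a\le2q}|G(a)|,\qquad\gamma=w^{1/4}\sqrt{\ell/D}.$$

*Then, with probability at least $1-2e^{-w\ell/320}$,*

$$\sum_{q\in\mathcal A}(Z_q-4\gamma)_+^2\le32w^2\ell.$$

**Proof:** Consider first the levels $a\le1/2$. List the scales as $q_1>\dots>q_d$, and set $s_i=\min\{2q_i,1/2\}$ and $s_{d+1}=0$. Define

$$\tilde Y_i=(nq_i)^{-1/2}\sup_{s_{i+1}\le a\le s_i}|M(a)-M(s_{i+1})|,\qquad Y_i=\min\{\tilde Y_i,\,3w\sqrt\ell\}.$$

Condition on the process up to $s_{i+1}$. For $z\le3w\sqrt\ell$, (3.2) gives

$$P\{Y_i\ge z\}\le2\exp\Big(-\frac{z^2}{64w+4z/\sqrt\ell}\Big)\le2e^{-z^2/(80w)}.$$

Hence, $E\,e^{Y_i^2/(160w)}\le3$ conditionally. Since $(y-\gamma)^2\le y^2-\gamma^2$ for $y\ge\gamma$, and $e^{-x}\le x^{-2}$ for $x>0$,

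$$E\exp\frac{(Y_i-\gamma)_+^2}{160w}\le1+3e^{-\gamma^2/(160w)}\le1+3\cdot160^2\,\frac{wD^2}{\ell^2}\le\exp\frac{w\ell}{320D}.$$

The last step uses $\ell\ge300D$. Successive conditioning and Markov's inequality show that

$$\sum_i(Y_i-\gamma)_+^2<w^2\ell$$

outside an event of probability at most $e^{-w\ell/320}$. Because $\gamma\le2w\sqrt\ell$, this inequality forces $Y_i=\tilde Y_i$ for every $i$.

The part of $Z_{q_j}$ coming from $a\le1/2$ is at most $\sum_{i\ge j}2^{-(i-j)/2}\tilde Y_i$, and $\sum_{r\ge0}2^{-r/2}<4$. By Minkowski's inequality, the excesses of these parts over $4\gamma$ have sum of squares at most $16w^2\ell$. The levels $a\ge1/2$ are symmetric. ■

Lemma 4.2 bounds from below the probabilities of the increasing events

$$\mathcal D(q,z)=\{N'(a)\le na-z\sqrt{nq}\ \text{ for all }a\in E_q\},$$

$$\mathcal B(u,r)=\{U'_t\ge u\text{ for at least }r\text{ indices }t\}.$$

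**Lemma 4.2:** *Let $z\ge0$.*

*(i) If $4(z+20)\le\sqrt{nq}$, then $P(\mathcal D(q,z))\ge\frac14e^{-8(z+20)^2}$.*

*(ii) For integers $1\le r\le n$, $P(\mathcal B(u,r))\ge\big(\frac12\min\{1,\,n(1-u)/(2r)\}\big)^r$.*

*(iii) If $Y$ is binomial with mean $\lambda\ge(z+2)^2$ and success probability at most $1/2$, then $P\{Y\le\lambda-z\sqrt\lambda\}\ge\frac12e^{-2(z+2)^2}$.*

**Proof:** For $\tilde P\ll P$, the Cauchy–Schwarz inequality gives $P(\mathcal E)\ge\tilde P(\mathcal E)^2/E[(d\tilde P/dP)^2]$.

For (i), put $\epsilon=4(z+20)/\sqrt{nq}$. Under $\tilde P$, give each variable density $1-\epsilon$ on $(0,q/4]$, density $1+\epsilon$ on $[1-q/4,1)$, and density 1 elsewhere. For $a\in E_q$, the new distribution function $F$ satisfies $nF(a)=na-(z+20)\sqrt{nq}$ and $\widehat{F(a)}\le3q$. Applying (4.1) with $s=3q$ and $y=20\sqrt{nq}$ gives $\tilde P(\mathcal D(q,z))\ge1/2$. The second moment of the likelihood ratio is $(1+\epsilon^2q/2)^n\le e^{8(z+20)^2}$.

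For (ii), form $r$ disjoint groups of $\lfloor n/r\rfloor\ge n/(2r)$ variables. Require a value at least $u$ in each group, and use $1-e^{-x}\ge\frac12\min\{1,x\}$.

For (iii), multiply the success probability by $1-(z+2)/\sqrt\lambda$. The event then has probability at least $3/4$ by Chebyshev's inequality. The second moment of the likelihood ratio is at most $e^{2(z+2)^2}$. ■

## 5. THE MARGIN POLICY

The policy keeps a small margin at every scale and makes a larger correction only where it has observed a large deviation.

Let $A=10^8$, and fix parameters $\ell$ and $D\ge1$ with

$$300D\le\ell\le n/(12A).\tag{5.1}$$

Let $\mathcal Q$ be the set of scales with $nq\ge A\ell$. Its smallest member $q_*$ satisfies $A\ell\le nq_*<2A\ell$, so $q_*<1/6$. Assume that $\mathcal A\subseteq\mathcal Q$ has at most $D$ members and contains every $q\in\mathcal Q$ with $\sigma(E_q)>0$. The scales in $\mathcal A$ are called *active*. Put

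$$\mu=\sqrt{\ell/D},\qquad\beta=q_*/4,\qquad\Lambda=8n\beta,\qquad\eta(u)=\Big(1+\log\frac{\beta}{1-u}\Big)I_{\{u>1-\beta\}}.$$

Let $B=\lfloor\log_2\sqrt D\rfloor+1$ and $w_b=2^{-b}$, so that $1/(2\sqrt D)\le w_B<1/\sqrt D$. Divide the tasks into $B$ consecutive blocks. Block $b<B$ has $n_b=\lceil nw_b\rceil$ tasks, and block $B$ has the rest. Since $nw_B\ge B$,

$$nw_b\le n_b\le2nw_b\qquad\text{for all }b.$$

Let $N_b$ be the counting function of block $b$, and let $Z_{b,q}$ be the quantity of Lemma 4.1 for that block. Define

$$\xi_{b,q}=(Z_{b,q}-4w_b^{1/4}\mu)_+,\qquad\xi_{0,q}=0,\qquad g_{b,q}=\frac{\xi_{b-1,q}}{w_b}\sqrt{q/n}.$$

The correction $g_{b,q}$ is known when block $b$ begins.

Call a worker index $k$ *top* if $k\le nq_*/2$, and *bottom* if $k\ge n-nq_*/2$. Every other index has a unique scale $q\in\mathcal Q$ with $q/2<\widehat{k/n}\le q$, and then

$$[k/n-q/4,\ k/n+q/4]\subset E_q.\tag{5.2}$$

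Baseline levels and acceptance rules are defined as follows.

| Index $k$ | Baseline $v_k$ | $k$ accepts task $t$ of block $b$ if |
|---|---|---|
| top | $q_*$ | $U_t\le q_*$ |
| inactive scale $q$ | $k/n-q/4$ | $U_t\le k/n+q/4$ |
| active scale $q$ | $k/n+30\mu\sqrt{q/n}$ | $U_t\le v_k+g_{b,q}$ |
| bottom | $1-\beta$ | $\eta(U_t)\le\Lambda/(n-k+1)$ |

The *margin policy* takes $\kappa_t$ to be the smallest index that accepts task $t$, or $n$ if there is none.

Let $\mathcal G$ be the event on which the following three conditions hold:

$$|N(a)-na|<nq/4\quad\text{for all }q\in\mathcal Q\text{ and }\hat a\le2q,\tag{5.3}$$

$$\sum_t\eta(U_t)\le\Lambda,\tag{5.4}$$

$$\Big(\sum_{q\in\mathcal A}\xi_{b,q}^2\Big)^{1/2}\le6w_b\sqrt\ell\quad\text{for }b=1,\dots,B.\tag{5.5}$$

On $\mathcal G$, every active scale satisfies

$$30\mu\sqrt{q/n}+g_{b,q}\le42\sqrt{\ell q/n}\le q/4.\tag{5.6}$$

**Lemma 5.1:** *The event $\mathcal G$ has probability at least $1-8\exp(-\ell/(640\sqrt D))$, and (3.3) holds on $\mathcal G$.*

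**Proof:** By (4.1), condition (5.3) fails with probability at most $\sum_{q\in\mathcal Q}4e^{-nq/528}\le e^{-\ell}$. Since $Ee^{\eta(U_1)/2}\le1+3\beta$, condition (5.4) fails with probability at most $e^{-n\beta}\le e^{-\ell}$. By Lemma 4.1, condition (5.5) fails with probability at most

$$2\sum_be^{-w_b\ell/320}\le6\exp(-\ell/(640\sqrt D)).$$

It remains to show that, on $\mathcal G$, each index $k$ accepts at least $k$ tasks. For top and inactive indices, this follows from (5.3). By (5.4), a bottom index rejects fewer than $n-k+1$ tasks. For an index of active scale $q$, (5.2) and (5.6) place $v_k+g_{b,q}$ in $E_q$. Hence,

$$\begin{aligned}\sum_bN_b(v_k+g_{b,q})&\ge k+\sqrt{nq}\,\Big(30\mu+\sum_b\xi_{b-1,q}-\sum_bZ_{b,q}\Big)\\&\ge k+\sqrt{nq}\,\Big(30\mu-4\mu\sum_bw_b^{1/4}-\xi_{B,q}\Big)\ge k,\end{aligned}$$

because $\sum_bw_b^{1/4}<6$ and $\xi_{B,q}\le6\mu$. ■

Proposition 5.2 shows that the target is exceeded throughout $\mathcal G$.

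**Proposition 5.2:** *There is an absolute constant $C_0\ge12A$ such that, under the assumptions of this section, if $V^{\rm pr}(\tau)\le e^{-C_0\ell}$, then the margin policy has $R^\phi>\tau$ on $\mathcal G$.*

**Proof:** Fix a realization in $\mathcal G$. By Lemmas 3.2 and 5.1, it suffices to show that $P(\mathcal E_0)\ge e^{-C\ell}$, and to find covering events of probability at least $e^{-C\ell}$ each and of total weight less than 1.

*The baseline.* Let $r_0\le4n\beta$ be the number of bottom indices. Consider the following increasing events:

- $\{N'(q_*)=0\}$, of probability at least $e^{-4A\ell}$;
- $\{N'(a)<na+nq/4$ for all $q\in\mathcal Q$ and $a\in E_q\}$, of probability at least $1/2$;
- $\mathcal D(q,31\mu)$ for each active $q$, of probability at least $e^{-C\ell/D}$ by Lemma 4.2(i);
- $\mathcal B(1-\beta,r_0)$, of probability at least $16^{-r_0}$ by Lemma 4.2(ii).

They imply the condition defining $\mathcal E_0$ for top, inactive, active, and bottom indices, respectively. Harris's inequality gives $P(\mathcal E_0)\ge e^{-C\ell}$.

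*Top and inactive requests.* By (3.4), a task with a top request crosses no level. A task whose request has an inactive scale $q$ crosses only levels in $E_q$, which is $\sigma$-null. These tasks need not be covered.

*Active requests.* Fix a block $b$ and a residue modulo 3. Let $I$ consist of the tasks of block $b$ whose requests have an active scale $2^{-j}$ with $j$ in that residue class. Suppose that $t\in I$ crosses $a$, and let $q$ be the scale of $\kappa_t$. Then

$$v_{\kappa_t}\le a<U_t\le v_{\kappa_t}+g_{b,q}.\tag{5.7}$$

By (5.2) and (5.6), $a\in E_q$, so $a$ determines $q$ within the residue class. Every member of $I$ that crosses $a$ therefore has its $U$-value in $(a,a+g_{b,q}]$. By (5.6), both endpoints of this interval lie in $(0,1)$ and within distance $2q$ of $\{0,1\}$. Thus,

$$\nu_I(a)\le n_bg_{b,q}+2Z_{b,q}\sqrt{nq}\le2(\xi_{b-1,q}+Z_{b,q})\sqrt{nq}.$$

Also, (5.7) gives $\kappa_t\ge na-(30\mu+\xi_{b-1,q}/w_b)\sqrt{nq}$. Set

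$$\theta_b=\frac{w_b^{1/4}}{36},\qquad z_q=30\mu+\frac{\xi_{b-1,q}}{w_b}+\frac{2(\xi_{b-1,q}+Z_{b,q})}{\theta_b}.$$

The two preceding bounds show that $\bigcap_{q\in\mathcal A}\mathcal D(q,z_q)$ covers $I$ with weight $\theta_b$. By (5.5) and $|\mathcal A|\le D$,

$$\Big(\sum_{q\in\mathcal A}z_q^2\Big)^{1/2}\le\Big(30+12+72\,w_b^{-1/4}\big(12w_b+4w_b^{1/4}+6w_b\big)\Big)\sqrt\ell\le2000\sqrt\ell.$$

Since $\sqrt{nq}\ge10^4\sqrt\ell$, Lemma 4.2(i) applies at each scale. By Harris's inequality, the covering event has probability at least $e^{-C\ell}$. The total weight over all blocks and residues is $3\sum_b\theta_b<1/2$.

*Bottom requests.* Suppose that task $t$ has a bottom request and crosses some level. Then $U_t>1-\beta$, and $\eta_t=\eta(U_t)$ satisfies $1\le\eta_t\le\Lambda/(n-\kappa_t+1)$. Put $r=\lfloor3\Lambda/\eta_t\rfloor$, so that $1\le r\le3\Lambda\le n$. On $\mathcal B(U_t,r)$, every $a<U_t$ satisfies

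$$\kappa_t-N'(a)\ge\kappa_t-n+r\ge2\Lambda/\eta_t.\tag{5.8}$$

Thus, $\mathcal B(U_t,r)$ covers $\{t\}$ with weight $\eta_t/(2\Lambda)$. Since $1-U_t=\beta e^{1-\eta_t}$ and $r\le24n\beta$, Lemma 4.2(ii) gives

$$P(\mathcal B(U_t,r))\ge\big(e^{1-\eta_t}/96\big)^r\ge e^{-5r\eta_t}\ge e^{-15\Lambda}\ge e^{-60A\ell}.$$

By (5.4), these weights sum to at most $1/2$. ■

Theorem 5.3 is the upper bound in (1.2).

**Theorem 5.3:** *There are absolute constants $c,C>0$ with the following property. Consider any $n$-stage TSSAP with i.i.d. non-negative tasks taking at most $K\le\infty$ values, and let $T$ be given by (1.1). If $V^{\rm pr}(\tau)\le e^{-L}$ and $L\ge CT$, then*

$$V^*(\tau)\le\exp\big(-cL/\sqrt T\big).$$

**Proof:** Consider three cases.

- **$L\le n$.** Take $\ell=L/C_0$ and $\mathcal A=\{q\in\mathcal Q:\sigma(E_q)>0\}$. Then $|\mathcal A|\le\min\{3K,\log_2(C_0n/L)\}\le C_1T$ for an absolute constant $C_1\ge1$. Put $D=C_1T$. Condition (5.1) holds if $C$ is large enough. Lemma 5.1 and Proposition 5.2 give $V^*(\tau)\le8\exp(-\ell/(640\sqrt D))$. The factor 8 is absorbed because $L/\sqrt T\ge C$.

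- **$n<L<20n$.** Here $T=1$. Apply the first case with $n$ in place of $L$, and change the constants by a factor of 20.

- **$L\ge20n$.** Treat every index as a bottom index, with the new definitions $\Lambda=L/7$, $\eta(u)=-\log(1-u)$, and $v_k=1-e^{-3\Lambda/n}$. Then $P(\mathcal E_0)=e^{-3\Lambda}$. Condition (5.4) fails with probability at most $2^ne^{-\Lambda/2}\le e^{-L/28}$, and it implies (3.3) as before. Assume that it holds. A crossing task has $\eta_t>3\Lambda/n$, so $r=\lfloor3\Lambda/\eta_t\rfloor\le n$. By (5.8), the task is covered with weight $\eta_t/(2\Lambda)$ by $\mathcal B(U_t,r)$, whose probability is at least $(1-U_t)^r\ge e^{-3\Lambda}$. Since $6\Lambda<L$, Lemma 3.2 gives $R^\phi>\tau$. ■

**Corollary 5.4:** *For $n\ge2$ and any task distribution, $V^{\rm pr}(\tau)\le n^{-C}$ implies*

$$V^*(\tau)\le V^{\rm pr}(\tau)^{\,c/\sqrt{\log n}}.$$

*For tasks with at most $K<\infty$ values and any $n$, $V^{\rm pr}(\tau)\le e^{-CK}$ implies*

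$$V^*(\tau)\le V^{\rm pr}(\tau)^{\,c/\sqrt K}.$$

**Proof:** Take $L=-\log V^{\rm pr}(\tau)$ in Theorem 5.3, or let $L\to\infty$ if $V^{\rm pr}(\tau)=0$. ■

**Remark:** The policy uses the order of the workers but not their values, and it uses $L$ but not $\tau$. For a given distribution and $L\ge CT$, one policy therefore achieves the bound for all worker values and targets with $V^{\rm pr}(\tau)\le e^{-L}$.

Section 6 shows that neither the exponent nor the condition on $L$ can be improved beyond constants.

## 6. WORST-CASE INSTANCES

Both lower bounds use one family of instances. Fix positive integers $J$ and $m_1$ with $4^Jm_1\le n$. Put $m_j=4^{j-1}m_1$ for $j\le J$, and $m_{J+1}=n$. Choose levels satisfying

$$3m_j/4\le na_j<n\bar a_j\le2m_j,\qquad j=1,\dots,J.$$

For $\omega\ge1$ and $0<\epsilon\le1/2$, define

$$p_k=\sum_{i=1}^{J+1}\epsilon^iI_{\{k\le m_i\}},\qquad\sigma=\sum_{j=1}^J\frac{\epsilon^{-j}}{\sqrt{m_j}}\big(\delta_{a_j}+\omega\,\delta_{\bar a_j}\big),$$

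where $\delta_a$ is the unit mass at $a$. The tasks take $2J+1$ values.

Let $Q(a,m)=\#\{t:U_t\le a,\ \phi(t)\le m\}$. Then $Q(a,m)\le\min\{N(a),m\}$, with equality for the assignment that sorts the $U_t$. By (3.1),

$$R^\phi=\sum_{i=1}^{J+1}\sum_{j=1}^J\frac{\epsilon^{i-j}}{\sqrt{m_j}}\big(Q(a_j,m_i)+\omega Q(\bar a_j,m_i)\big).$$

Define the shortfalls of the policy and of the prophet by

$$\Delta^\phi=\sum_j\frac{m_j-Q(a_j,m_j)+\omega\,(m_j-Q(\bar a_j,m_j))}{\sqrt{m_j}},$$

$$\Delta^{\rm pr}=\sum_j\frac{(m_j-N(a_j))_++\omega\,(m_j-N(\bar a_j))_+}{\sqrt{m_j}},$$

and let $R_0=(1+\omega)\sum_{i\le j\le J}\epsilon^{i-j}m_i/\sqrt{m_j}$. Bound $Q$ by $m_i$ in the terms with $i<j$, and by $n$ in the terms with $i>j$. This gives, for every assignment,

$$R^\phi\le R_0-\Delta^\phi+4\epsilon(1+\omega)n/\sqrt{m_1}.\tag{6.1}$$

If $N(a_j)\ge m_{j-1}$ for $j=2,\dots,J$, then the prophet collects the terms with $i<j$ in full. Since $EN(a_j)\ge3m_{j-1}$, Chernoff's bound gives

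$$P\{W\ge R_0-\Delta^{\rm pr}\}\ge1-Je^{-m_1/2}.\tag{6.2}$$

**Lemma 6.1:** *Let $\Psi$ be a function of the counts at the levels $a_j$ and $\bar a_j$, $j\le J$, among a fixed set of tasks. Suppose that $\Psi$ changes by at most $m_j^{-1/2}$ when either count with index $j$ changes by one. Then*

$$P\{|\Psi-E\Psi|\ge y\}\le2\exp\Big(-\frac{y^2}{256J+16y/\sqrt{m_1}}\Big).$$

**Proof:** Let $\rho(u)=2\sum_jm_j^{-1/2}I_{\{u\le\bar a_j\}}$. Changing one variable from $u$ to $u'$ changes $\Psi$ by at most $\rho(u)+\rho(u')$. If $j$ is the first index with $u\le\bar a_j$, then $\rho(u)\le4/\sqrt{m_j}$. Hence, $E\rho(U_1)^2\le32J/n$.

The $t$th increment of the Doob martingale of $\Psi$ is bounded in absolute value by $\rho(U_t)+E\rho(U_1)\le8/\sqrt{m_1}$. The predictable quadratic variation is therefore at most $128J$. Apply (3.2). ■

Theorem 6.2 is the lower bound in (1.2).

**Theorem 6.2:** *Let $2\le K\le\infty$, let $T$ be given by (1.1), and suppose that $L\ge T$. There is an $n$-stage TSSAP with finitely many, and at most $K$, task values such that*

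$$V^{\rm pr}(\tau)\le e^{-L}\qquad\text{and}\qquad V^*(\tau)\ge\exp\big(-CL/\sqrt T\big).$$

**Proof:** If $T$ is below any fixed constant, take tasks in $\{0,1\}$ with $P\{X_1=0\}=e^{-L/n}$, and let $\tau=0$. Both risks equal $e^{-L}$, which suffices.

Assume now that $T$ is large. Take $J=\lfloor T/3\rfloor$ and an integer $m_1\in[10^4L,\,2\cdot10^4L]$. Then $2J+1\le K$, and $4^Jm_1\le n$ because $n/L\ge e^{T-1}$. Set

$$na_j=m_j,\qquad n\bar a_j=m_j+4\sqrt{Lm_j},\qquad\omega=J,\qquad\epsilon=\frac{L}{4(1+J)n}.$$

Let $d=\sqrt{L/J}\ge1$ and $\tau=R_0-31Jd$.

*The prophet.* By Chernoff's bound, $P\{N(\bar a_j)<m_j\}\le e^{-4L}$. The variable $\Psi=\sum_j(m_j-N(a_j))_+/\sqrt{m_j}$ has mean at most $J$. Lemma 6.1 with $y=30\sqrt{JL}$ gives $P\{\Psi\ge31Jd\}\le2e^{-3L}$. Together with (6.2),

$$V^{\rm pr}(\tau)\le Je^{-4L}+2e^{-3L}+Je^{-m_1/2}\le e^{-L}.$$

*An arbitrary policy.* The last term of (6.1) is at most $\sqrt L\le Jd$, so the policy fails whenever $\Delta^\phi\ge32Jd$. Split the tasks into two phases, with counting functions $N_1$ and $N_2$. The second phase consists of the last $wn=\lceil n/\sqrt J\rceil$ tasks, so $J^{-1/2}\le w\le2J^{-1/2}$. By Markov's inequality, with probability at least $1/2$,

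$$\sum_j\frac{(N_1(a_j)-(1-w)m_j)_+}{\sqrt{m_j}}\le2J.\tag{6.3}$$

Condition on a first-phase history satisfying (6.3). Let $r_j$ be the number of workers among $1,\dots,m_j$ who are still free. There are two cases.

- **$r_j\le wm_j-34d\sqrt{m_j}$ for every $j$.** Since $Q(a_j,m_j)\le N_1(a_j)+r_j$, (6.3) gives $\Delta^\phi\ge34Jd-2J\ge32Jd$. The policy fails whatever happens in the second phase.

- **$r_j>wm_j-34d\sqrt{m_j}$ for some $j$.** Suppose that $N_2(\bar a_j)\le wm_j-66d\sqrt{m_j}$. Then at least $32d\sqrt{m_j}$ of these free workers receive tasks with $U_t>\bar a_j$, and $\Delta^\phi\ge32\omega d=32Jd$. The mean $\lambda$ of $N_2(\bar a_j)$ lies between $wm_j$ and $wm_j+8d\sqrt{m_j}$. It therefore suffices that $N_2(\bar a_j)\le\lambda-z\sqrt\lambda$, where $z=74d/\sqrt w$. Since $(z+2)^2\le76^2L/\sqrt J\le\lambda$, Lemma 4.2(iii) shows that this has probability at least $\frac12\exp(-2\cdot76^2L/\sqrt J)$.

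Every policy therefore fails with probability at least $\frac14\exp(-2\cdot76^2L/\sqrt J)\ge\exp(-CL/\sqrt T)$. ■

Theorem 6.3 shows that the guarantee disappears when $L$ is a small multiple of $\min\{K,\log n\}$.

**Theorem 6.3:** *There are absolute constants $c,C>0$ such that, if $T_0=\min\{K,\log n\}\ge C$, then some $n$-stage TSSAP with finitely many, and at most $K$, task values satisfies*

$$V^{\rm pr}(\tau)\le e^{-cT_0}\qquad\text{and}\qquad V^*(\tau)\ge1-e^{-cT_0}.$$

**Proof:** Take $J=\lfloor T_0/3\rfloor$ and $m_1=J^4$, so that $4^Jm_1\le n$ for large $T_0$. Set

$$na_j=m_j-\sqrt{m_j},\qquad n\bar a_j=m_j+\sqrt{m_j},\qquad\omega=1.$$

Choose $\epsilon$ so that the last term of (6.1) is at most 1. With $\chi(x)=\min\{1,x_+\}$, define

$$\zeta_j^+=\chi\Big(\frac{N(a_j)-m_j}{\sqrt{m_j}}\Big),\qquad\zeta_j^-=\chi\Big(\frac{m_j-N(\bar a_j)}{\sqrt{m_j}}\Big).$$

Fix a policy, and let the first phase consist of the first $\lceil n/2\rceil$ tasks. By Chernoff's bound, outside an event of probability at most $Je^{-J^2/8}$, each interval $(a_j,\bar a_j]$ contains at least $\sqrt{m_j}/2$ first-phase tasks. Put $s_j=+$ if at least half of the first-phase tasks in this interval go to workers $1,\dots,m_j$, and $s_j=-$ otherwise.

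Each of the $J$ summands of $\Delta^\phi-\Delta^{\rm pr}$ is non-negative. If $s_j=+$, then $Q(a_j,m_j)\le m_j-\sqrt{m_j}/4$, so the $j$th summand is at least $1/4$ when $N(a_j)\ge m_j$. If $s_j=-$, then $Q(\bar a_j,m_j)\le N(\bar a_j)-\sqrt{m_j}/4$, so it is at least $1/4$ when $N(\bar a_j)\le m_j$. Outside the exceptional event, therefore,

$$\Delta^\phi-\Delta^{\rm pr}\ge\frac14\sum_j\zeta_j^{s_j}.\tag{6.4}$$

Let $\psi_j$ be the smaller of the conditional means of $\zeta_j^+$ and $\zeta_j^-$ given the first phase. By Chebyshev's inequality, with probability at least $1/2$, both first-phase counts with index $j$ are within $3\sqrt{m_j}$ of their means. On that event, $\zeta_j^+=1$ if the second-phase count at $a_j$ is at least $5\sqrt{m_j}$ above its mean. Likewise, $\zeta_j^-=1$ if the second-phase count at $\bar a_j$ is at least $5\sqrt{m_j}$ below its mean. These binomial counts have variance at least $m_j/8$. By the Berry–Esseen theorem, $E\psi_j\ge c_1$ for an absolute constant $c_1>0$ and all large $J$.

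Apply Lemma 6.1 to $\sum_j\psi_j$ and to $\Delta^{\rm pr}$. Apply it also to $\sum_j\zeta_j^{s_j}$, conditionally on the first-phase history, which fixes the signs. Outside events of total probability at most $6e^{-cJ}$,

$$\sum_j\psi_j\ge\frac{3c_1J}4,\qquad\sum_j\zeta_j^{s_j}\ge\frac{c_1J}2,\qquad|\Delta^{\rm pr}-E\Delta^{\rm pr}|<\frac{c_1J}{32}.\tag{6.5}$$

Take $\tau=R_0-E\Delta^{\rm pr}-c_1J/32$, which does not depend on the policy. When (6.5) and the event in (6.2) hold, $W>\tau$. When (6.4) and (6.5) hold, (6.1) gives

$$R^\phi\le R_0-E\Delta^{\rm pr}+\frac{c_1J}{32}-\frac{c_1J}8+1\le\tau$$

for large $J$. The exceptional probabilities sum to at most $e^{-cT_0}$. ■

**Remark:** In the proof of Theorem 6.2, multiplying $n$, $L$, and $m_1$ by a positive integer $s$ leaves the levels, the worker values, and their proportions unchanged. After the task values are rescaled by $\sqrt s$, the task distribution and the target per task are also unchanged. The loss of a factor of order $\sqrt K$ thus occurs in the exponential decay rate of a single $K$-valued model, along the multiples of $n$.

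**Remark:** For $K=\infty$, Theorems 6.2 and 6.3 also hold with bounded densities in place of finitely supported distributions. The instances above have finitely many possible rewards, so some interval $(\tau,\tau']$ contains none. Add sufficiently small independent non-negative uniform noise to each task, and use the target $\tau'$. The same assignments succeed as before, and the noise only supplies randomization to the policy.

## 7. CONCLUSION

This paper compares the optimal threshold probability of the TSSAP with that of a prophet who has the same target. For a prophet's risk of at most $e^{-L}$ with $L\ge CT$, the worst-case optimal risk is $\exp(-\Theta(L/\sqrt T))$, where $T=\min\{K,1+\log^+(n/L)\}$. When $\min\{K,\log n\}$ is large and $L$ is a small multiple of it, the prophet can succeed with probability close to one while every policy fails with probability close to one.

The constants obtained here are far too large for numerical use, and their sharp values remain open. The worst-case instances use many distinct worker values as well as many task values. It would be useful to know whether $K$ can be replaced in the upper bound by the number of distinct worker values, which is two in the screening model of [3]. Another question is whether one policy can attain the bound for all admissible $L$ at once.
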